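# The Training Cost of Social Learning over Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social machine learning, agents with unrelated data distributions train separately and then cooperate over a graph to classify a stream of observations. Existing consistency guarantees require as many examples from each member of a large network as from an agent working alone. This work determines how much training data cooperation can save. For classifiers of Vapnik–Chervonenkis dimension $d\ge3$, we identify the smallest class separation that any strategy can learn, up to universal constants and a second-order term. With $K$ equally influential agents, $N$ examples per class and error probability $\varepsilon$, it is
$$\sqrt{\frac dN}\left(\frac{\log(1/\varepsilon)}{K}\right)^{1/(2d)}+\sqrt{\frac{\log(1/\varepsilon)}{KN}}.$$
At fixed confidence, cooperation therefore divides the training cost by $K^{1/d}$. A decentralized strategy attains this gain, and in the worst case a fusion center holding all the data cannot improve it. We also establish an exact threshold. With $d+1$ examples per class at each agent, a sufficiently large network learns any prescribed separation, however small. With $d$ examples, there are classes for which no network beats a coin flip.

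## I. Introduction

Social learning allows a group of agents to identify the hypothesis that explains their streaming observations by exchanging beliefs with their neighbors [1]–[3]. The classical strategies require known likelihoods. Bordignon, Vlaski, Matta and Sayed [4] removed this requirement with the Social Machine Learning (SML) strategy, in which each agent relies on a private labeled dataset. The agents are *heterogeneous*: their feature spaces and distributions may be unrelated, so their datasets cannot be merged into one larger sample.

The analysis in [4] guarantees consistent learning when the classes are well separated relative to a *network complexity*. This quantity is a weighted average of the agents' Rademacher complexities, and it also governs the finite-stream analysis in [5]. Since it is an average, it does not decrease when more agents of the same quality join the network. A basic question is thus left open. Can many agents, each with far too little data to generalize, learn the truth together? If so, how little data can each of them afford?

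Neighboring lines of work consider different settings. In [6], every agent holds a single example, but all examples come from one distribution. In metalearning, a few examples per task suffice when the tasks share a representation [7]. Distributed detection with training sequences has been studied through error exponents on fixed alphabets [8]. For a single agent, likelihood-free hypothesis testing gives sharp trade-offs for specific families of distributions, and connects long streams to goodness-of-fit testing [9], [10]. Testing against a restricted class of distinguishers is studied in [11]. Our question concerns a different regime, in which each agent has only a minute advantage over guessing, and the order of that advantage decides whether the network succeeds.

The main contributions of this work are as follows.

- **The training cost.** For Vapnik–Chervonenkis (VC) classes, the network complexity of [4] is bounded through the $\ell_1$ norm of the vector $(\pi_k/\sqrt{N_k})_k$, where $\pi_k$ is the centrality of agent $k$ and $N_k$ is its training size. We show that the correct norm is $\ell_{2d/(2d-1)}$. The upper and lower bounds agree in their dependence on the graph, the training sizes, the dimension and the confidence, with no logarithmic loss in the leading terms (Theorem 1).
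- **An exact threshold.** In a large network, $d+1$ examples per class suffice regardless of the difficulty of the problem, and $d$ examples do not (Theorem 2).
- **Linear classifiers.** The gain $K^{1/d}$ is also the exact order for halfspaces with $d$ degrees of freedom (Proposition 1).

The main tool is an information inequality that limits how well a *mixture* of unknown distributions can hide a deviation from a VC class (Theorem 3). Its proof combines Dudley's chaining [12] and Haussler's packing bound [13] with a quadratic test applied to a data-dependent list of sets. Quadratic tests and the second-moment method used in our lower bounds go back to Ingster [14]. Passing from mixtures to a single test by a minimax argument goes back to Le Cam [15].

*Notation:* The symbols $c,C,C_1,C_2$ denote positive universal constants, and $c,C$ may change between lines. We write $\asymp$ for equality up to constants. For laws $P,Q$ and a family of sets $\mathcal S$, let $\|Q-P\|_{\mathcal S}\triangleq\sup_{S\in\mathcal S}|Q(S)-P(S)|$. The operator $\mathbb E_P$ denotes expectation when the samples are i.i.d. with law $P$.

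## II. Background

### A. Inference Problem

A network of $K$ agents wishes to identify a state $\gamma_0\in\{-1,+1\}$. The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive. Its Perron eigenvector $\pi$ has positive entries that sum to one.

Agent $k$ has a measurable feature space $\mathcal H_k$ and two unknown likelihoods $L_k^+$ and $L_k^-$. No relation is assumed between the likelihoods of different agents. The agent holds training sets $X_k^+$ and $X_k^-$, each consisting of $N_k\ge1$ i.i.d. samples from the corresponding likelihood. All training sets are independent of each other and of the streams. The streams are i.i.d. over time, with law $L_k^{\gamma_0}$ at agent $k$, and may be arbitrarily dependent across agents.

Agent $k$ also has a family $\mathcal S_k$ of decision regions, with VC dimension at most $d$. To avoid measurability issues, $\mathcal S_k$ is taken to be countable. The individual and network *separations* are
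$$\Delta_k\triangleq\|L_k^+-L_k^-\|_{\mathcal S_k},\qquad \Delta\triangleq\sum_{k=1}^K\pi_k\Delta_k. \tag{1}$$
Thus $(1+\Delta_k)/2$ is the best single-observation accuracy offered by a region in $\mathcal S_k$ or its complement. Some agents may have $\Delta_k=0$, and it is not known which.

### B. Social Machine Learning

In [4], agent $k$ fits a logit function from a class $\mathcal F_k$ bounded by $\beta$. Its debiased values $c_{k,i}$ on the stream drive the recursion
$$\lambda_{k,i}=\sum_{\ell=1}^Ka_{\ell k}\big(\lambda_{\ell,i-1}+c_{\ell,i}\big), \tag{2}$$
and the decision at time $i$ is the sign of $\lambda_{k,i}$. The difficulty of the problem is measured by the $\pi$-average $\mathsf R^o$ of the optimal logistic risks.

This measure is related to (1). Suppose that $\mathcal S_k$ contains the sets $\{f>t\}$ for $f\in\mathcal F_k$ and rational $t$. The two conditional means of $f$ then differ by at most $2\beta\Delta_k$. Since $\log(1+e^{-y})\ge\log2-y/2$, we obtain
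$$\Delta\ge\frac{2}{\beta}\big(\log 2-\mathsf R^o\big). \tag{3}$$
Every sufficient condition on $\Delta$ therefore gives one on the target risk. Define the vector
$$x\triangleq\big(\pi_k/\sqrt{N_k}\big)_{k=1}^K.$$
With the standard bound $C\beta\sqrt{d/N_k}$ on the Rademacher complexities, the guarantee in [4] applies when the right-hand side of (3) exceeds $C\sqrt d\,\|x\|_1$.

### C. Critical Separation

A *strategy* is any rule that produces the agents' decisions at time $i$ from all training sets and all observations up to that time. It may be centralized, and it may know $A$, $N_k$ and $\mathcal S_k$. Its *probability of consistent learning* is
$$P_c\triangleq\min_{\gamma_0}\ \mathbb P\big(\text{all agents decide }\gamma_0\text{ from some time on}\big).$$
The *critical separation* $\Delta^\star(\varepsilon)$ is the infimum of the numbers $t$ for which some strategy achieves $P_c\ge1-\varepsilon$ for all likelihoods with $\Delta\ge t$.

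## III. Learning Strategy

The strategy that attains our bounds uses recursion (2), but reverses the roles of the two data sources. The stream serves as the model, and the training sets are tested against it.

### A. Training Phase

Agent $k$ stores $X_k^+$ and $X_k^-$. No communication takes place.

### B. Prediction Phase

Agent $k$ forms the empirical law $\widehat P_k$ of its first $m$ unlabeled observations. From this law it constructs a bounded statistic $T_k$, which scores the discrepancy between a training set and the stream. The constructions are given in Appendices A and D. The agent runs (2) with $c_{k,i}=0$ for $i\le m$, and thereafter with
$$c_{k,i}=\frac{T_k(X_k^-)-T_k(X_k^+)}{\pi_k}.$$
Since $A^i\to\pi\mathbb 1^{\top}$, at every agent
$$\frac{\lambda_{k,i}}{i}\longrightarrow\sum_{\ell=1}^K\big[T_\ell(X_\ell^-)-T_\ell(X_\ell^+)\big]. \tag{4}$$
Learning is consistent whenever this limit has the sign of $\gamma_0$.

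Call two laws *$(M,\eta)$-close* if they differ by at most $\eta$ on every Boolean combination of at most $M$ decision regions. These combinations form a class whose VC dimension is bounded in terms of $d$ and $M$. Hence, by Property 1(c) in Appendix F, for any $M$, $\eta$ and $\delta$ we can choose $m$ so that
$$\mathbb P\big(\widehat P_k\text{ and }L_k^{\gamma_0}\text{ are }(M,\eta)\text{-close for all }k\big)\ge1-\delta. \tag{5}$$
This value of $m$ depends neither on the likelihoods nor on the feature spaces.

## IV. Consistency and Training Cost

### A. Learning Consistency

Let $\Lambda\triangleq\log(1/\varepsilon)$ and $p\triangleq2d/(2d-1)$, and define
$$\boxed{\ \rho^\star\triangleq\sqrt d\,\Lambda^{1/(2d)}\,\|x\|_p+\sqrt\Lambda\,\|x\|_2\ }\qquad\quad b\triangleq\sum_{k=1}^K\pi_k\frac{d\log N_k}{N_k}. \tag{6}$$

**Theorem 1 (Critical Separation).** *Let $d\ge3$ and $0<\varepsilon\le1/16$.*

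*(i) If $N_k\ge2$ for all $k$, then for any classes of VC dimension at most $d$, the strategy of Sec. III achieves $P_c\ge1-\varepsilon$ whenever $\Delta\ge C(\rho^\star+b)$.*

*(ii) There is a class $\mathcal S^\circ$ of VC dimension at most $d$, depending only on $d$, with the following property. If $\mathcal S_k=\mathcal S^\circ$ and $N_k\ge d+\Lambda$ for all $k$, then $\Delta^\star(\varepsilon)\ge c\rho^\star$.*

*Proof:* See Appendices A and C. ∎

For $K=1$, we have $\rho^\star\asymp\sqrt{(d+\Lambda)/N}$, the rate of the classical VC theorem. Theorem 1 extends that rate to networks. By (3), part (i) also replaces the sufficient condition of Sec. II-B with $\log2-\mathsf R^o\ge C\beta(\rho^\star+b)$.

### B. Sample Complexity

Consider a doubly-stochastic matrix and $N_k=N\ge d+\Lambda$. Then $b\le\rho^\star$ as long as
$$K\le\Lambda\left(\frac{N}{d\log^2N}\right)^{d}. \tag{7}$$
Throughout this range, the number of examples that is necessary and sufficient for the worst-case class is
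$$N\asymp\frac{1}{\Delta^2}\left[d\left(\frac{\Lambda}{K}\right)^{1/d}+\frac{\Lambda}{K}\right]. \tag{8}$$
We comment on each parameter in turn.

*a) Number of agents:* Cooperation reduces the training cost although no agent's data say anything about another agent's distributions. The exponent has a simple origin. Up to sets of probability $w$, the class has about $w^{-d}$ members. The network can collectively detect a deviation hidden among $K$ candidates per agent, without any agent identifying its own candidate. What remains are sets of probability $w=K^{-1/d}$, whose empirical fluctuations have order $\sqrt{wd/N}$.

*b) Classifier complexity:* In the worst case, reducing the training cost by a large factor requires a network of size exponential in $d$. A fusion center does not remove this obstacle.

*c) Target performance:* Confidence enters (8) only through $\Lambda/K$. At the training size $N\asymp d/\Delta^2$ needed by a single agent, the network attains error probability $e^{-cK}$.

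*d) Role of the network:* For a general graph and equal training sizes, the number $K$ in the first term of (8) becomes $\|\pi\|_p^{-2d}$. This is the exponential of the Rényi entropy of order $p$ of the Perron eigenvector. The graph enters through the weights in (1).

The next result describes what happens when the network grows without bound.

**Theorem 2 (Minimal Training Size).** *Let $d\ge1$ and $0<t<1$.*

*(i) There is $g=g(d,t)>0$ with the following property. If $N_k\ge d+1$ for all $k$, then for any classes of VC dimension at most $d$, the strategy of Sec. III achieves*
$$P_c\ge1-2\exp\big(-g/\|\pi\|_2^2\big)\qquad\text{whenever }\Delta\ge t.$$

*(ii) If $N_k\le d$ and $\mathcal S_k=\mathcal S^\circ$ for all $k$, then for every network and every strategy, the infimum of $P_c$ over likelihoods with $\Delta\ge t$ is at most $1/2$.*

*Proof:* See Appendix D. ∎

For doubly-stochastic matrices, the bound in part (i) is $1-2e^{-gK}$. Network size can thus compensate entirely for a small separation, but cannot compensate for the dimension.

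### C. Linear Classifiers

The class $\mathcal S^\circ$ is built from finite fields. The same exponent holds for the decision regions of linear logistic regression.

**Proposition 1 (Halfspaces).** *Let $N_k=N\ge d\ge3$ and $\pi_k=1/K$. Let every $\mathcal S_k$ consist of the halfspaces $\{h\in\mathbb R^{d+1}:u^{\top}h>0\}$ with rational $u$. If $K\le(N/\log^2N)^d$, then, up to constants depending only on $d$,*
$$\Delta^\star(1/16)\asymp N^{-1/2}K^{-1/(2d)}.$$

*Proof:* See Appendix E. ∎

## V. Concluding Remarks

We determined how much labeled data heterogeneous agents can save by deciding together. The saving is a factor $K^{1/d}$, and the training size can ultimately be brought down to $d+1$ examples per class. Independence of the training sets is essential for these gains, since agents holding copies of the same data are equivalent to one agent.

Several questions remain open. The rate is not determined for $d\le2$, nor for networks beyond the range (7). Our strategy adapts to the unlabeled stream, and we do not know whether logits frozen after training, as in [4], attain the same limits. Finally, the results concern labeled data only: the waiting time $m$ and the cost of computing $T_k$ can be very large.

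## Appendix A: Proof of Theorem 1(i)

We first construct a local statistic with controlled exponential moments. The construction relies on Theorem 3, proved in Appendix B. We then multiply the resulting bounds across the agents.

**Lemma 1 (Local Statistic).** *Let $d\ge3$, $N\ge2$ and $\theta>0$, and put $u=\theta/\sqrt N$ and $v=\sqrt d\,u$. There exist $M$ and $\eta$ with the following property. For every class $\mathcal S$ of VC dimension at most $d$ and every law $\widehat P$, there is a bounded statistic $T$ of $N$ samples such that*
$$\log\mathbb E_Pe^{T}+\log\mathbb E_Qe^{-T}\le-\theta\|Q-P\|_{\mathcal S}+C\Big(v^p+u^2+\theta\frac{d\log N}{N}\Big) \tag{9}$$
*for all $Q$ and all $P$ that are $(M,\eta)$-close to $\widehat P$.*

*Proof:* If $N<8$, take $T=0$. Otherwise let $n=\lfloor N/4\rfloor$ and $M=(30n)^d$, and choose $\eta\le1/n$ with $(n+\theta)\eta\le u^2$.

If $v>1$, take $T=\theta\|\mu-\widehat P\|_{\mathcal S}$, where $\mu$ is the empirical law of the samples. By Property 1(c) and Jensen's inequality,
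$$\mathbb E_PT\le C_1v+\theta\eta,\qquad \mathbb E_QT\ge\theta\|Q-P\|_{\mathcal S}-\theta\eta.$$
McDiarmid's inequality and $v\le v^p$ give (9).

Now let $v\le1$, and set
$$\tau=C_1\sqrt{d/n}+\sqrt{\log(1/u)/n}.$$
Since $p\le6/5$, we have $(\theta\tau)^2\le Cv^2(1+\log(1/v))\le Cv^p$.

Let $\mathcal G\subset\mathcal S$ be a maximal family whose pairwise symmetric differences have $\widehat P$-mass above $1/n$. By Property 1(b), $|\mathcal G|\le M$. Assign to each $S\in\mathcal S$ a set $G_S\in\mathcal G$ with $\widehat P(S\triangle G_S)\le1/n$, and let $\mathcal R=\{S\triangle G_S:S\in\mathcal S\}$. We take $T=T_1+T_2$, where $T_1$ uses $3n$ samples and $T_2$ uses $n$ other samples.

*a) Small deviations:* Record only the cell of the finite partition generated by $\mathcal G$ in which each sample falls. For a finitely supported prior $\Pi$ on laws $Q$, let $\mathbb E_1$ denote expectation under the mixture $\mathbb E_\Pi Q^{3n}$. For a statistic $U$ with values in $[-1/2,1/2]$, define
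$$\Phi(U,\Pi)=\mathbb E_1(U-U^2)-\mathbb E_{\widehat P}(U+U^2)-\theta\,\mathbb E_\Pi\min\{\|Q-\widehat P\|_{\mathcal G},\tau\}.$$
Let $q_1$ and $q_0$ be the mass functions of the mixture and of $\widehat P^{3n}$. The choice $U=(q_1-q_0)/(2(q_1+q_0))$ makes the first two terms equal to $\alpha/4$, where $\alpha$ is the divergence in (12). By Theorem 3 and Young's inequality with conjugate exponents $2d$ and $p$, the term subtracted last is at most
$$Cv\,\alpha^{1/(2d)}+C\theta\tau\sqrt\alpha+C\theta\frac{d\log n}{n}\le\frac\alpha4+\xi,\qquad \xi\triangleq C\Big(v^p+\theta\frac{d\log n}{n}\Big).$$
Hence $\max_U\Phi(U,\Pi)\ge-\xi$ for every $\Pi$.

The function $\Phi$ is concave and continuous in $U$ on a compact convex set, and affine in $\Pi$. By the minimax theorem [16], a single statistic $T_1$ satisfies $\Phi(T_1,\Pi)\ge-\xi$ for all $\Pi$, and in particular for point masses. Replacing $\widehat P$ by $P$ changes the mean of $T_1+T_1^2$ by at most $3n\eta$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we conclude that
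$$\log\mathbb E_Pe^{T_1}+\log\mathbb E_Qe^{-T_1}\le-\theta\min\{\|Q-\widehat P\|_{\mathcal G},\tau\}+\xi+3u^2. \tag{10}$$

*b) Large deviations and residual sets:* Let $\mu$ now be the empirical law of the other $n$ samples, and set
$$T_2=\theta\big(\|\mu-\widehat P\|_{\mathcal S}-\tau\big)_++\theta\sup_{R\in\mathcal R}\mu(R).$$
Under $P$, Property 1(c) and McDiarmid's inequality bound the mean of the first term by
$$\theta\eta+\theta\int_{\sqrt{\log(1/u)/n}}^{\infty}e^{-2ns^2}\,ds\le Cu^2.$$
Since $P(R)\le2/n$ on $\mathcal R$, Property 1(e) bounds the mean of the second term by $C\theta d\log n/n$. Under $Q$, Jensen's inequality gives
$$\mathbb E_QT_2\ge\theta\big(\|Q-\widehat P\|_{\mathcal S}-\tau\big)_++\theta\sup_{R\in\mathcal R}Q(R).$$
Each sample changes $T_2$ by at most $2\theta/n$. Therefore,
$$\log\mathbb E_Pe^{T_2}+\log\mathbb E_Qe^{-T_2}\le-\mathbb E_QT_2+Cu^2+C\theta\frac{d\log n}{n}. \tag{11}$$

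Finally, $\|Q-\widehat P\|_{\mathcal S}\le\|Q-\widehat P\|_{\mathcal G}+\sup_RQ(R)+1/n$, which implies
$$\min\{\|Q-\widehat P\|_{\mathcal G},\tau\}+\mathbb E_QT_2/\theta\ge\|Q-P\|_{\mathcal S}-2/n.$$
Since $T_1$ and $T_2$ are independent, adding (10) and (11) proves (9). ∎

*Proof of Theorem 1(i):* Apply Lemma 1 at agent $k$ with $\theta=s\pi_k$, where $s=\Lambda/\rho^\star$. Selecting sets along a fixed enumeration of $\mathcal S_k$ makes $T_k$ measurable in the stream. Choose $m$ so that (5) holds with $\delta=\varepsilon/2$, for the largest $M$ and the smallest $\eta$ required by the agents.

Condition on streams for which the event in (5) holds. By (4), the Chernoff bound, independence of the training sets and (9), the probability of inconsistent learning under either hypothesis is at most
$$\exp\Big\{-s\Delta+C\big[(s\sqrt d\,\|x\|_p)^p+s^2\|x\|_2^2+sb\big]\Big\}.$$
By (6), the first two terms in the brackets are each at most $\Lambda$. If $\Delta$ exceeds a sufficiently large multiple of $\rho^\star+b$, the bound is at most $e^{-2\Lambda}\le\varepsilon/2$. ∎

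## Appendix B: Auxiliary Theorem

Throughout this appendix, the alphabet is finite, $P$ is a fixed law, and $\Pi$ is a finitely supported prior on laws $Q$. The data consist of three blocks $X_0,X_1,X_2$ of $n\ge2$ samples each. Let $q_0=P^{3n}$ and $q_1=\mathbb E_\Pi Q^{3n}$, with expectations $\mathbb E_0$ and $\mathbb E_1$. The operator $\mathbb E_1$ also averages over $Q$. Define
$$\alpha\triangleq\sum\frac{(q_1-q_0)^2}{q_1+q_0}. \tag{12}$$

**Theorem 3 (Information Inequality for VC Classes).** *Let $d\ge3$. If $\mathcal G$ has VC dimension at most $d$ and $|\mathcal G|\le(30n)^d$, then for every $\tau>0$,*
$$\mathbb E_\Pi\min\{\|Q-P\|_{\mathcal G},\tau\}\le C\Big(\sqrt{\frac dn}\;\alpha^{1/(2d)}+\tau\sqrt\alpha+\frac{d\log n}{n}\Big).$$

We may assume $\tau\le1$ and $\alpha\le1$. The proof uses only that $\alpha$ is an upper bound on the sum in (12). Raising $\alpha$ to $n^{-d}$ changes the claimed bound by at most $Cd\log n/n$, so we also assume $\alpha\ge n^{-d}$.

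The proof has three steps. Lemma 2 bounds the deviation on a random list of sets. Lemma 3 uses a screened list to bound the deviation on a finite family. Chaining then covers the entire class.

We first record two consequences of (12). By the Cauchy–Schwarz inequality, any statistic $U$ satisfies $|\mathbb E_1U-\mathbb E_0U|^2\le\alpha(\mathbb E_1U^2+\mathbb E_0U^2)$. It follows that
$$\mathbb E_1U\le3\,\mathbb E_0U+\alpha B\qquad\text{if }0\le U\le B, \tag{13}$$
$$|\mathbb E_1U-\mathbb E_0U|\le2\sqrt{\alpha\,\mathbb E_0U^2}+\alpha B\qquad\text{if }|U|\le B. \tag{14}$$
Here (13) uses $U^2\le BU$ and the arithmetic–geometric mean inequality, and (14) uses (13) for $U^2$.

Let $\mathcal E$ be a finite family of sets of $P$-mass at most $w$, where $nw\ge1$. For $E\in\mathcal E$ and a block with empirical law $\mu$, define
$$Z_E=\sqrt{n/w}\,\big(\mu(E)-P(E)\big),\qquad z_E=|\mathbb E_QZ_E|,\qquad z=\max_{E\in\mathcal E}z_E.$$
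Then
$$\mathbb E_PZ_E^2\le1,\qquad \operatorname{Var}_QZ_E\le Q(E)/w\le1+z_E. \tag{15}$$
For $9\le t\le\sqrt{nw}$, Bernstein's and Chebyshev's inequalities give, respectively,
$$P^n(|Z_E|\ge t/2)\le2e^{-t^2/10},\qquad Q^n(|Z_E|\ge t/2)\ge\tfrac12\ \text{ if }z_E\ge t. \tag{16}$$

**Lemma 2 (Random Lists).** *Let $\mathcal L\subset\mathcal E$ be determined by $X_0$, and let $D>0$ satisfy $\mathbb E_0|\mathcal L|\le D$. Then, with an empty maximum equal to zero,*
$$\mathbb E_1\max_{E\in\mathcal L}\min\{1,z_E^2\}\le C\big(\sqrt{\alpha D}+\alpha\big).$$

*Proof:* Fix $\mathcal L$. Let $Z=(Z_E)_{E\in\mathcal L}$ be computed on a fresh block, and let $\Sigma$ be its covariance under $P$. With $r=\sqrt{D/\alpha}$, define
$$Y=(\Sigma+I)^{-1/2}Z,\qquad \chi=\mathbb 1[\|Y\|^2>r],\qquad \Psi=(1-\chi)Y.$$
Under $P$, we have $\operatorname{Cov}\Psi\preceq\mathbb E_PYY^{\top}\preceq I$. Put $\delta_Q=\mathbb E_Q\Psi-\mathbb E_P\Psi$, and consider the statistic
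$$U=\big\langle\Psi(X_1)-\mathbb E_P\Psi,\ \Psi(X_2)-\mathbb E_P\Psi\big\rangle.$$
It satisfies $|U|\le4r$, $\mathbb E_0U=0$ and $\mathbb E_0U^2=\mathbb E_0\operatorname{tr}[(\operatorname{Cov}\Psi)^2]\le D$. Given $Q$ and $X_0$, its mean is $\|\delta_Q\|^2$. By (14),
$$\mathbb E_1\|\delta_Q\|^2\le6\sqrt{\alpha D}. \tag{17}$$

Let $\sigma_P=\mathbb E_P\chi$ and $\sigma_Q=\mathbb E_Q\chi$, both of which depend on $\mathcal L$. Markov's inequality gives $\sigma_P\le|\mathcal L|/r$. Applying (13) to the statistics $\sigma_P$ and $\chi(X_1)$ yields
$$\mathbb E_1\sigma_P\le3\sqrt{\alpha D}+\alpha,\qquad \mathbb E_1\sigma_Q\le3\sqrt{\alpha D}+\alpha. \tag{18}$$

For $E\in\mathcal L$, we can write $Z_E=\langle\beta_E,Y\rangle$ with $\|\beta_E\|^2=\Sigma_{EE}+1\le2$. Since $\mathbb E_PZ_E=0$,
$$\mathbb E_QZ_E=\langle\beta_E,\delta_Q\rangle+\mathbb E_Q[\chi Z_E]-\mathbb E_P[\chi Z_E].$$
By (15), $\mathbb E_QZ_E^2\le(1+z_E)^2$. The Cauchy–Schwarz inequality therefore gives
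$$\frac{z_E}{1+z_E}\le\sqrt2\,\|\delta_Q\|+\sqrt{\sigma_Q}+\sqrt{\sigma_P}.$$
The right-hand side does not depend on $E$. Squaring and applying (17) and (18) completes the proof. ∎

Define $\kappa(y)=y^{1/4}$ for $y\le1$, and $\kappa(y)=\sqrt{1+\log y}$ for $y>1$.

**Lemma 3 (Maximal Inequality).** *If $9\le t_0\le\sqrt{nw}$, then*
$$\mathbb E_\Pi\min\{z,t_0\}\le C\kappa(\alpha|\mathcal E|)+C\alpha t_0.$$

*Proof:* Put $y=\alpha|\mathcal E|\ge\alpha$. Lemma 2 with $\mathcal L=\mathcal E$ gives
$$\mathbb E_\Pi\min\{z,1\}\le\min\{1,Cy^{1/4}\},\qquad \Pi(z\ge1)\le C\sqrt y.$$
For $9\le t\le t_0$, use instead $\mathcal L=\{E:|Z_E(X_0)|\ge t/2\}$. By (16), we may take $D=2|\mathcal E|e^{-t^2/10}$. Also by (16), if $z\ge t$, then $\mathcal L$ contains a maximizer of $z_E$ with probability at least $1/2$. Hence
$$\Pi(z\ge t)\le\min\{1,C\sqrt y\,e^{-t^2/20}\}+C\alpha.$$
After increasing $C$, this holds for all $1\le t\le t_0$. Integrating over $t$ proves the claim. ∎

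*Proof of Theorem 3:* Let $w_j=2^{-j}$, and let $J$ be the largest integer with $nw_J\ge C_2d\log n$, where $C_2$ is a large constant. If $J<1$, the theorem is trivial.

Set $\mathcal G_0=\{\emptyset\}$ and $\mathcal G_{J+1}=\mathcal G$. For $1\le j\le J$, let $\mathcal G_j\subset\mathcal G$ be a maximal family whose pairwise symmetric differences have $P$-mass above $w_j$. Every $G\in\mathcal G_{j+1}$ has a parent $G'\in\mathcal G_j$ with $P(G\triangle G')\le w_j$. Let $\mathcal E_j$ collect the sets $G\setminus G'$ and $G'\setminus G$. By Property 1(b),
$$|\mathcal E_j|\le(120/w_j)^d\ \text{ for }j<J,\qquad |\mathcal E_j|\le2(30n)^d\ \text{ for }j\le J.$$
Let $z_j$ be the quantity $z$ associated with $(\mathcal E_j,w_j)$. Telescoping along parents gives
$$\|Q-P\|_{\mathcal G}\le2\sum_{j=0}^J\sqrt{w_j/n}\;z_j.$$

Define $t_j^2=81+10\log(2^{j+2}|\mathcal E_j|/\alpha)$. Since $2^j\le n$ and $\alpha\ge n^{-d}$, a suitable choice of $C_2$ ensures $t_j^2\le nw_j$ for all $j\le J$. Consider the event that $|Z_E(X_0)|\ge t_j/2$ for some $j$ and some $E\in\mathcal E_j$, with $Z_E$ normalized by $w_j$. By (16), it has probability at most $\alpha$ under $q_0$. By (13), it has probability at most $4\alpha$ under $q_1$. The second part of (16) then shows that
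$$\Pi(z_j\ge t_j\text{ for some }j)\le8\alpha.$$

We apply Lemma 3 for $j<J$, and use $t_J\le\sqrt{nw_J}$ at the last level. This gives
$$\mathbb E_\Pi\min\{\|Q-P\|_{\mathcal G},\tau\}\le8\alpha\tau+2w_J+\frac{C}{\sqrt n}\sum_{j<J}\sqrt{w_j}\,\Big[\kappa\big((w_\star/w_j)^d\big)+\alpha t_j\Big],$$
where $w_\star=120\,\alpha^{1/d}$. The first two terms have the required order. The sum splits into three parts:
$$\sum_{w_j\ge w_\star}\sqrt{w_j}\,(w_\star/w_j)^{d/4}=\sqrt{w_\star}\sum_{w_j\ge w_\star}(w_\star/w_j)^{(d-2)/4}\le C\sqrt{w_\star},$$
$$\sum_{w_j<w_\star}\sqrt{w_j}\,\sqrt{1+d\log(w_\star/w_j)}\le C\sqrt{d\,w_\star},$$
$$\sum_{j<J}\sqrt{w_j}\,\alpha t_j\le C\alpha\sqrt{d+\log(1/\alpha)}\le C\sqrt{d\alpha}.$$
The first bound is where $d\ge3$ is used. Each part is at most $C\sqrt d\,\alpha^{1/(2d)}$. ∎

## Appendix C: Proof of Theorem 1(ii)

*a) Two indistinguishable streams:* For each agent, fix a law $P_k$ and draw a law $Q_k$ at random, independently across agents. In *world* $\gamma$, the true state is $\gamma$, and the likelihoods are $L_k^\gamma=P_k$ and $L_k^{-\gamma}=Q_k$. The streams are independent across agents, so they have the same law in both worlds. Any strategy induces a test between the worlds, whose two error probabilities are at most the worst-case value of $1-P_c$.

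Let $W_k$ be the density of $\mathbb EQ_k^{N_k}$ with respect to $P_k^{N_k}$, and let $V_k=\mathbb E_{P_k}W_k^2$. Hölder's inequality gives $\mathbb E_{P_k}\sqrt{W_k}\ge V_k^{-1/2}$. The Hellinger affinity between the two worlds is therefore at least $\prod_kV_k^{-1}$. The two errors of any test sum to at least half the squared affinity. Consequently, if
$$\sum_k\log V_k\le\Lambda/5, \tag{19}$$
then for every strategy, some realization has $1-P_c\ge\frac14\varepsilon^{2/5}>\varepsilon$.

*b) The class:* The feature space is the disjoint union of the vector spaces $\mathbb F_q^{d+1}$, with $q$ ranging over the powers of two. The class $\mathcal S^\circ$ consists of all their linear hyperplanes. A shattered set of two or more points lies in one hyperplane and is linearly independent. Hence the VC dimension is at most $d$.

Drop the index $k$. Let $P$ be uniform on $\mathbb F_q^{d+1}$, let $H$ be a uniformly chosen hyperplane, and let $Q$ have density $1+t(q\mathbb 1_H-1)$ with respect to $P$, where $0\le t\le1$. The separation is at least $t(1-1/q)$. The functions $q\mathbb 1_H-1$ have mean zero and squared norm $q-1$. They are pairwise orthogonal, and there are at least $q^d$ of them. Thus
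$$V\le1+q^{-d}e^{Nt^2q}. \tag{20}$$

*c) Choice of parameters:* Give the agent a budget $0<y\le\Lambda$.

- If $y\le1$, take $8y^{-1/d}\le q<16y^{-1/d}$ and $t^2=d/(Nq)$. Then (20) gives $\log V\le(e/8)^dy\le y/25$.
- If $y>1$, take $q=8$ and $t^2=(d+y/10)/(8N)$. Then (20) gives $\log V\le1/25+y/10\le y/5$.

In both cases $t\le1$, because $N\ge d+\Lambda$. Moreover, $t^2\ge(dy^{1/d}+y)/(160N)$. This follows from $y\le y^{1/d}$ in the first case and from $dy^{1/d}\le d+y$ in the second.

Any budgets with $\sum_ky_k=\Lambda$ thus satisfy (19), and
$$\Delta^\star(\varepsilon)\ge c\sum_kx_k\sqrt{d\,y_k^{1/d}+y_k}.$$
Choosing $y_k\propto x_k^p$ yields the first term of $\rho^\star$, and choosing $y_k\propto x_k^2$ yields the second. ∎

## Appendix D: Proof of Theorem 2

*a) Proof of part (i):* Fix an agent and drop its index. Let $P$ be the law of its stream, and let $Q$ be its other likelihood. Let $n$ be a large integer, put $w=2C_1d\log n/n$, and assume that $\widehat P$ and $P$ are $(2,\eta)$-close with $\eta\le w/2$.

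By Property 1(d), the agent can select $n$ *anchor* points such that any two regions with the same trace on the anchors differ on a set of $\widehat P$-mass at most $w/2$. Let $\mathcal G$ contain one region for each trace, so that $|\mathcal G|\le(n+1)^d$. Let $G_S$ be the representative of $S$, and let $\mathcal R=\{S\triangle G_S:S\in\mathcal S\}$. Every $R\in\mathcal R$ has $P(R)\le w$. Let $B$ be the set of $(d+1)$-tuples that are contained in a common member of $\mathcal R$.

We claim that $B$ is rare under $P$. Draw $n$ i.i.d. points from $P$. The trace of $S\triangle G_S$ on these points is determined by the trace of $S$ on these points and the anchors. Hence $\mathcal R$ has at most $(2n+1)^d$ traces. By Property 1(e), with probability at least $1-1/n$, each trace contains at most $s=Cd\log n$ of the points. Counting subsets of $d+1$ indices and using exchangeability, we obtain
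$$P^{d+1}(B)\le\frac1n+(2n+1)^d\Big(\frac sn\Big)^{d+1}\triangleq\zeta_n,\qquad \zeta_n\to0. \tag{21}$$

For training examples $h_1,\dots,h_{d+1}$, define
$$U=\sum_{G\in\mathcal G}\big(\mathbb 1_G(h_1)-\widehat P(G)\big)\big(\mathbb 1_G(h_2)-\widehat P(G)\big)+\mathbb 1_B(h_1,\dots,h_{d+1}).$$
Then
$$\mathbb E_PU\le(n+1)^d\eta^2+\zeta_n,\qquad \mathbb E_QU\ge\|Q-\widehat P\|_{\mathcal G}^2+\sup_{R\in\mathcal R}Q(R)^{d+1}.$$
Since $\|Q-P\|_{\mathcal S}\le\|Q-\widehat P\|_{\mathcal G}+\sup_RQ(R)+w$, we have
$$\mathbb E_QU\ge\Big(\tfrac12\big(\|Q-P\|_{\mathcal S}-w\big)_+\Big)^{d+1}.$$
Choose $n$ and then $\eta$, depending only on $d$ and $t$, so that $w\le t/2$ and $\mathbb E_PU\le\frac12(t/4)^{d+1}$.

Agent $k$ uses $T_k=\pi_kU_k$. Condition on streams for which the event in (5) holds. By Jensen's inequality, if $\Delta\ge t$, then $\gamma_0$ times the limit in (4) has mean at least $\frac12(t/4)^{d+1}$. It is a sum of independent terms, the $k$-th of which is bounded in absolute value by $2\pi_k((n+1)^d+1)$. By Hoeffding's inequality, it is nonpositive with probability at most $\exp(-g/\|\pi\|_2^2)$ for some $g(d,t)>0$. Taking $\delta$ in (5) equal to this bound completes the proof.

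*b) Proof of part (ii):* Use the two worlds of Appendix C, with $Q$ uniform on the random hyperplane $H$. Then $\Delta\ge1-1/q$. For $N\le d$, the samples are linearly independent with probability at least $1-\sum_{j<N}q^{j-d}\ge1-2/q$, under both $P^N$ and $\mathbb EQ^N$.

Both laws are invariant under invertible linear maps. Conditionally on linear independence, they are therefore both uniform on the independent $N$-tuples. Their total variation distance is thus at most $2/q$, and the distance between the two worlds is at most $4K/q$. Letting $q\to\infty$ proves the claim. ∎

## Appendix E: Proof of Proposition 1

In this appendix, constants may depend on $d$.

*a) Upper bound:* The class has VC dimension $d+1$ and at most $Cn^d$ traces on $n$ points. By the packing lemma for shatter functions [17, Lemma 5.14], Property 1(b) holds with the bound $Cw^{-d}$. The exponent in Theorem 3 comes only from this packing bound. Appendices A and B therefore apply with different constants. The assumption on $K$ makes the term $b$ at most $CN^{-1/2}K^{-1/(2d)}$.

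*b) Lower bound:* Let $P$ have a radial Schwartz density that is positive at the origin, with characteristic function supported in the unit ball. The normalized squared Fourier transform of a small radial bump is such a density. Let
$$\psi(s)=\int_1^2\nu(\omega)\sin(\omega s)\,d\omega,$$
where $\nu$ is a smooth probability density supported in $[1,2]$. Then $\psi$ is an odd Schwartz function, $|\psi|\le1$, and $\int_0^\infty\psi=\int\nu(\omega)\,d\omega/\omega>0$.

For a unit vector $u$ and small $w>0$, put $\psi_u(h)=\psi(u^{\top}h/w)$. A change of variables in the law of $u^{\top}h$ gives
$$\mathbb E_P\psi_u=0,\qquad \mathbb E_P\psi_u^2\le Cw,\qquad \mathbb E_P\big[\psi_u\mathbb 1[u^{\top}h>0]\big]\ge cw.$$
Choose at least $cw^{-d}$ rational directions whose pairwise angles have sine above $w$. For two such directions, and for $\omega,\omega'\in[1,2]$, the frequencies $(\omega u\pm\omega'u')/w$ lie outside the unit ball. Hence the functions $\psi_u$ are orthogonal under $P$.

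Let $Q$ have density $1+t\psi_u$ with respect to $P$, where $u$ is uniform over these directions. As in (20), $V\le1+Cw^de^{CNt^2w}$. Take $t=\min\{1,(Nw)^{-1/2}\}$ and $w=cK^{-1/d}$, with $c$ small enough that (19) holds. The assumption on $K$ gives $Nw\ge c$. The separation is therefore at least $ctw\ge c\sqrt{w/N}$. ∎

## Appendix F: Auxiliary Results

The following facts are standard. Item (b) is from [13], and the others can be found in [12], [17], [18].

**Property 1 (VC Classes).** *Let $\mathcal S$ have VC dimension at most $d$, and let $\mu$ be the empirical law of $n\ge2$ i.i.d. samples from $P$.*

*(a) The class has at most $(n+1)^d$ traces on any $n$ points.*

*(b) For $0<w\le1$, a subfamily whose pairwise symmetric differences have $P$-mass above $w$ has at most $e(d+1)(2e/w)^d\le(30/w)^d$ members.*

*(c) We have $\mathbb E_P\|\mu-P\|_{\mathcal S}\le C_1\sqrt{d/n}$.*

*(d) With positive probability, any two members with the same trace on the sample differ on a set of $P$-mass at most $C_1d\log n/n$.*

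*(e) Let $\mathcal R$ consist of symmetric differences of members of $\mathcal S$, each of $P$-mass at most $w$. For $s\ge2nw$,*
$$\mathbb P\Big(\sup_{R\in\mathcal R}n\mu(R)>s\Big)\le4(2n+1)^{2d}e^{-s/16}.$$

Item (e) follows from the relative deviation bound [18, Theorem 5.1].

**McDiarmid's Inequality** [19]. *Let $U$ be a function of $n$ independent variables, each of which can change its value by at most $\sigma$. Then $\log\mathbb Ee^{\pm(U-\mathbb EU)}\le n\sigma^2/8$, and $\mathbb P(U-\mathbb EU\ge s)\le e^{-2s^2/(n\sigma^2)}$ for $s>0$.*
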